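# Euler discretization of bilevel variational inequalities in linear optimal control: a consistency criterion and sharp convergence orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for bilevel variational inequalities select one optimal control among many, but they are run on a discretized problem. We ask whether the control selected there converges to the control selected in the original problem. Consider a linear system with analytic coefficients and controls in a cube. We prove that convergence holds for all initial states, all convex analytic terminal costs and all strongly monotone Lipschitz upper-level mappings if and only if the Euler scheme lets no input act in a new direction. Constant coefficients always satisfy this condition, while polynomial coefficients can violate it.

For constant coefficients, a convex quadratic cost, $n$ states and $m$ inputs, the minimum-norm controls converge in $L^2$ with order $1/(2\Gamma(n,m))$. Here $\Gamma(n,m)$ is the largest product of at most $m$ positive integers with sum at most $n$. If the quadratic cost is strictly convex, the order is at least $2^{-\lfloor n/2\rfloor-1}$. The first order is optimal for all $n\ge2$ and all $m$, and the second for $m\ge n\ge2$. No uniqueness, bang-bang or controllability assumption is made.

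**Keywords** Bilevel variational inequality · Optimal control · Euler discretization · Minimum-norm solution · Hölder error bound

**Mathematics Subject Classification (2010)** 47J20 · 49M25 · 49N05 · 65K15

## 1 Introduction

Let $\mathcal H=L^2([0,T],\mathbb R^m)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let
$$V=\{p\in\mathcal H:\ |p_i(t)|\le1\text{ a.e.},\ i=1,\dots,m\}.$$
For $p\in\mathcal H$, write $X(p)=x(T)$, where
$$\dot x(t)=Q(t)x(t)+W(t)p(t),\qquad x(0)=x_0\in\mathbb R^n .$$
Given a convex differentiable function $\Phi$, put $g=\Phi\circ X$. Minimizing $g$ over $V$ is equivalent to the variational inequality
$$\text{find }p\in V\text{ such that }\langle\nabla g(p),q-p\rangle\ge0,\quad\forall q\in V.\tag{VIP}$$
Its solution set $\Omega$ is nonempty, closed and convex. It is often large, for instance when a target can be reached with time to spare. A strongly monotone Lipschitz mapping $S:\mathcal H\to\mathcal H$ selects exactly one element through the bilevel problem
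$$\text{find }p^\dagger\in\Omega\text{ such that }\langle Sp^\dagger,q-p^\dagger\rangle\ge0,\quad\forall q\in\Omega.\tag{BVIP}$$
For $S=I$, the solution $p^\dagger$ is the optimal control of minimum norm.

Tan, Qin and Yao [1] proposed two inertial projection algorithms for bilevel variational inequalities, based on the hybrid steepest descent method [2]. They applied them to the above control problem with $S=0.9I$, after discretizing it as follows. Let $h=T/N$ and $t_j=jh$, and let $\mathcal H_h$ consist of the controls that are constant on each $[t_j,t_{j+1})$. Put $V_h=V\cap\mathcal H_h$ and $X_h(p)=x_N$, where
$$x_{j+1}=x_j+h\,[Q(t_j)x_j+W(t_j)p(t_j)].$$
Let $\Omega_h$ be the set of minimizers of $g_h=\Phi\circ X_h$ over $V_h$. The algorithms then converge to the solution of
$$\text{find }p_h^\dagger\in\Omega_h\text{ such that }\langle Sp_h^\dagger,q-p_h^\dagger\rangle\ge0,\quad\forall q\in\Omega_h.\tag{BVIP$_h$}$$
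This raises the question studied here: *does $p_h^\dagger$ converge to $p^\dagger$ as $h\to0$, and how fast?* Weak cluster points of $p_h^\dagger$ always belong to $\Omega$. The difficulty is that $\Omega_h$ may be much smaller than $\Omega$, in which case the scheme makes the selection in place of $S$.

The closest earlier results are error estimates for bang-bang controls. Veliov [3] and Haunschmied, Pietrus and Veliov [4] obtained $L^1$ estimates for linear systems, of an order determined by the multiplicities of the zeros of the switching function. Nonlinear control-affine problems were treated under growth conditions by Alt, Felgenhauer and Seydenschwanz [5] and through strong metric subregularity by Osmolovskii and Veliov [6]; see [7] for a Hölder version of the latter property. The hypotheses of these estimates isolate the reference control, so no selection takes place. Another approach adds a Tikhonov term whose weight is tied to the mesh size; see [8, 9]. Problem (BVIP$_h$) corresponds to sending that weight to zero first.

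For analytic coefficients, we give a necessary and sufficient condition on $(Q,W)$ under which the answer is positive for all convex analytic costs (Theorem 3.1). For constant coefficients and convex quadratic costs, we determine the worst-case order of convergence of the minimum-norm controls (Theorems 3.2 and 3.3). Singular components, nonunique solutions and a vanishing costate are all allowed.

Section 2 collects notation and two lemmas. Section 3 contains the main theorems, and Section 4 gives examples in which the selection is lost. Section 5 shows that, under the criterion and for Lipschitz $\nabla\Phi$, the algorithms of [1] converge with no coupling between the mesh and the iteration count. Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|_1$ for the $L^1$ norm, summed over components, and $x\cdot y$ for the Euclidean product. Positive constants $c,C$ may depend on the data, but not on $h$ or on the controls. Note that $\|p-q\|^2\le2\|p-q\|_1$ for $p,q\in V$. The orthogonal projection $\Pi_h$ onto $\mathcal H_h$ maps $V$ onto $V_h$ and is nonexpansive in $L^1$.

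Let $Q,W$ be continuously differentiable. Let $\Psi$ be the transition matrix of $Q$, and let $w_i$ be the $i$th column of $W$. Define
$$b_i(t)=\Psi(T,t)w_i(t),\qquad b_i^h(t)=(I+hQ(t_{N-1}))\cdots(I+hQ(t_{j+1}))\,w_i(t_j)\quad(t_j\le t<t_{j+1}).$$
Then $X(p)=X(0)+Lp$ and $X_h(p)=X_h(0)+L^hp$, where
$$Lp=\sum_i\int_0^Tb_ip_i\,dt,\qquad L^hp=\sum_i\int_0^Tb_i^hp_i\,dt .$$
The second formula extends $X_h$ and $g_h$ to $\mathcal H$, with $X_h=X_h\circ\Pi_h$. The usual error estimate for the Euler method gives
$$\max_i\|b_i^h-b_i\|_\infty+\sup_{p\in V}|X_h(p)-X(p)|\le Ch.\tag{2.1}$$
Let $\Omega^h$ be the set of minimizers of $g_h$ over all of $V$, so that $\Omega_h=\Pi_h\Omega^h\subset\Omega^h$. Let $D_h$ be the Hausdorff distance between $\Omega$ and $\Omega^h$ in $L^1$. Finally, put
$$K_i=\operatorname{span}\{b_i(t):0\le t\le T\},\qquad K_J=\sum_{i\in J}K_i .$$
Thus $K_i$ is the space of directions in which the $i$th input can move the terminal state. It is the range of $v\mapsto\int b_iv$ on $L^\infty(0,T)$.

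**Lemma 2.1** *Let $\Phi$ be convex and real analytic on $\mathbb R^n$. Let $Z$ be the subspace of directions along which $\Phi$ is translation invariant, and let $P$ be the orthogonal projection onto $Z^\perp$. There are points $\bar x,\bar x_h$ such that*
$$\Omega=\{p\in V:PX(p)=\bar x\},\qquad\Omega^h=\{p\in V:PX_h(p)=\bar x_h\},$$
*and $\bar x_h\to\bar x$ as $h\to0$.*

*Proof* If $\Phi$ is constant on a segment, analyticity makes it constant on the whole line. A finite convex function that is constant on a line is constant on every parallel line [10, Corollary 8.6.1]. Hence any two minimizers of $\Phi$ over a convex set differ by an element of $Z$. Since $\Phi=\Phi\circ P$, both formulas follow. By (2.1), every cluster point of $\bar x_h$ minimizes $\Phi$ over the compact set $PX(V)$, and so equals $\bar x$. ∎

The next lemma is the standard growth estimate for switching functions; compare [3, 7].

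**Lemma 2.2** *Let $\sigma\not\equiv0$ be analytic on $[0,T]$, and let $E\subset[0,T]$ be closed. Suppose that all zeros of $\sigma$ in $E$ have order less than the positive integer $k$. Then*
$$\int_E|\sigma||v|\,dt\ge c\Big(\int_E|v|\,dt\Big)^k\qquad\text{whenever }|v|\le2 .$$

*Proof* For $k=1$, the function $\sigma$ has no zero in $E$. For $k\ge2$, the set $\{t\in E:|\sigma(t)|\le s\}$ has measure at most $C_0s^{1/(k-1)}$. Put $\mu=\int_E|v|$ and $s=(\mu/4C_0)^{k-1}$. At most half of $\mu$ comes from this set, so the left side is at least $s\mu/2$. ∎

## 3 Main results

We use the following assumptions.

- (C1) $Q$ and $W$ are real analytic on a neighborhood of $[0,T]$.
- (C2) $\Phi$ is convex and real analytic on $\mathbb R^n$.
- (C3) $S$ is $L_S$-Lipschitz continuous and $\alpha$-strongly monotone on $\mathcal H$.

The criterion is the following property of $(Q,W)$ on $[0,T]$:
$$b_i^h(t)\in K_i\quad\text{for all }i,\ \text{all }t\in[0,T)\text{ and all }h=T/N.\tag{E}$$

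### 3.1 The consistency criterion

Lemmas 3.1–3.4 assume (C1)–(C3). We first separate the inputs that optimality determines from those that it leaves free. The argument is a form of facial reduction [11], whose use for error bounds goes back to Sturm [12]; see also [13].

**Lemma 3.1** *There are $r\ge0$, sets $\{1,\dots,m\}=J_0\supsetneq\dots\supsetneq J_r=:J$ and vectors $\ell_1,\dots,\ell_r\in Z^\perp$ with the following properties, where $I_j=J_{j-1}\setminus J_j$.*

1. *$J_j=\{i\in J_{j-1}:\ell_j\perp K_i\}$.*
2. *For $i\in I_j$, put $\sigma_i=\ell_j\cdot b_i$ and $p_i^*=-\operatorname{sign}\sigma_i$. Every $p\in\Omega$ satisfies $p_i=p_i^*$ a.e.*
3. *There are $p^\circ\in\Omega$ and $\eta>0$ with $|p_i^\circ|\le1-\eta$ for all $i\in J$.*

*If $\nabla\Phi(\bar x)$ is not orthogonal to $K_{J_0}$, one can take $\ell_1=\nabla\Phi(\bar x)$.*

*Proof* Suppose that the components outside a set $J'$ are already known to be the same for all $p\in\Omega$. The set
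$$Y=\{PLq:\ q\in V,\ q_i=0\text{ for }i\notin J'\}$$
is convex and symmetric, and it spans $PK_{J'}$. By Lemma 2.1, the point $\hat y=P\sum_{i\in J'}\int b_ip_i\in Y$ is the same for all $p\in\Omega$.

If $\hat y$ lies in the relative interior of $Y$, then $\hat y\in(1-\eta)Y$ for some $\eta\in(0,1)$. This gives $p^\circ$, and we stop.

Otherwise, some nonzero $\ell\in PK_{J'}$ attains its minimum over $Y$ at $\hat y$. For at least one $i\in J'$, the analytic function $\ell\cdot b_i$ is not identically zero. For every such $i$ it has finitely many zeros, and minimality forces $p_i=-\operatorname{sign}(\ell\cdot b_i)$ a.e. We remove these indices from $J'$ and repeat. The process stops after at most $m$ removals.

Finally, $\nabla\Phi(\bar x)\in Z^\perp$, and every $p\in\Omega$ minimizes $\nabla\Phi(\bar x)\cdot Lp$ over $V$. So this vector can serve in the first step. ∎

Let $k_j-1$ be the largest order of a zero of the functions $\sigma_i$, $i\in I_j$, with $k_j=1$ if they have no zeros. For $p\in V$, define
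$$e_j(p)=\sum_{i\in I_j}\|p_i-p_i^*\|_1,\qquad R_j(p)=|PX(p)-\bar x|+\sum_{l<j}e_l(p).$$

**Lemma 3.2** *For $p\in V$ and $1\le j\le r$,*
$$c\,e_j(p)^{k_j}\le\sum_{i\in I_j}\int_0^T|\sigma_i||p_i-p_i^*|\,dt\le CR_j(p).\tag{3.1}$$

*Proof* The first inequality is Lemma 2.2. For the second, take $q\in\Omega$ and write
$$\ell_j\cdot(PX(p)-\bar x)=\sum_{i=1}^m\int_0^T(\ell_j\cdot b_i)(p_i-q_i)\,dt .$$
The terms with $i\in J_j$ vanish. Those with $i\notin J_{j-1}$ are bounded by $C\sum_{l<j}e_l(p)$. For $i\in I_j$, the integrand equals $|\sigma_i||p_i-p_i^*|$. ∎

Put
$$\omega_h=h+|\bar x_h-\bar x|+\sup_{p\in\Omega^h}\sum_je_j(p).$$
For $p\in\Omega^h$ we have $|PX(p)-\bar x|\le|\bar x_h-\bar x|+Ch$. Hence Lemmas 2.1 and 3.2 give $\omega_h\to0$.

The next lemma is the key step: every optimal control is close to an exact minimizer of the discrete cost. Its proof uses Robinson's device of moving toward a Slater point [14].

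**Lemma 3.3** *If (E) holds, then $D_h\le C\omega_h$ for all small $h$.*

*Proof* Fix a linear map $G:PK_J\to L^\infty([0,T],\mathbb R^m)$ whose values vanish in the components outside $J$ and which satisfies $PLG=I$.

Let $p\in\Omega^h$. Obtain $p'$ from $p$ by replacing its components outside $J$ with $p_i^*$. For $\lambda\in[0,1]$, put $p_\lambda=(1-\lambda)p'+\lambda p^\circ$ and
$$d=\bar x-PX(p_\lambda)=PL(p^\circ-p_\lambda)\in PK_J .$$
Then $\|Gd\|_\infty\le C_1\omega_h$, with $C_1$ independent of $\lambda$. Choose $\lambda=C_1\omega_h/\eta$. The components of $p_\lambda$ in $J$ are bounded by $1-\lambda\eta$, so $p_\lambda+Gd\in V$. By Lemma 2.1 this control lies in $\Omega$. Its $L^1$ distance from $p$ is at most $C\omega_h$.

Conversely, let $q\in\Omega$, and fix any $\tilde p\in\Omega^h$. Obtain $q_\lambda$ from $(1-\lambda)q+\lambda p^\circ\in\Omega$ by replacing its components outside $J$ with those of $\tilde p$. Put
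$$d=\bar x_h-PX_h(q_\lambda)=PL^h(\tilde p-q_\lambda).$$
Then $|d|\le C\omega_h$ uniformly in $\lambda$. Since $\tilde p-q_\lambda$ vanishes outside the components in $J$, condition (E) gives $d\in PK_J$.

Condition (E) also shows that $PL^hG$ maps $PK_J$ into itself. By (2.1), this map is $I+O(h)$. Hence $v=G(PL^hG)^{-1}d$ is well defined and satisfies $\|v\|_\infty\le C_2\omega_h$. For $\lambda=C_2\omega_h/\eta$ we obtain $q_\lambda+v\in V$ and $PX_h(q_\lambda+v)=\bar x_h$. Thus $q_\lambda+v\in\Omega^h$, and its $L^1$ distance from $q$ is at most $C\omega_h$. ∎

The passage from sets to solutions of variational inequalities follows Mosco's argument [15].

**Lemma 3.4** *Let $\Delta_h=D_h+\|p^\dagger-\Pi_hp^\dagger\|_1$. Then $\|p_h^\dagger-p^\dagger\|^2\le C\Delta_h^{1/2}$. If $Sp^\dagger\in L^\infty$, then $\|p_h^\dagger-p^\dagger\|^2\le C\Delta_h$.*

*Proof* By weak compactness, there are $q\in\Omega$ and $p\in\Omega^h$ with $\|q-p_h^\dagger\|_1\le D_h$ and $\|p-p^\dagger\|_1\le D_h$. Then $q_h=\Pi_hp\in\Omega_h$ satisfies $\|q_h-p^\dagger\|_1\le\Delta_h$. Testing (BVIP) with $q$ and (BVIP$_h$) with $q_h$ gives
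$$\begin{aligned}\alpha\|p_h^\dagger-p^\dagger\|^2&\le\langle Sp_h^\dagger,q_h-p^\dagger\rangle+\langle Sp^\dagger,q-p_h^\dagger\rangle\\&\le L_S\|p_h^\dagger-p^\dagger\|\,\|q_h-p^\dagger\|+\langle Sp^\dagger,(q_h-p^\dagger)+(q-p_h^\dagger)\rangle .\end{aligned}$$
Now use $\|q_h-p^\dagger\|^2\le2\Delta_h$ and Young's inequality. The last term is at most $C\Delta_h^{1/2}$ in general, and at most $C\Delta_h$ if $Sp^\dagger$ is bounded. ∎

**Theorem 3.1** *Let $Q,W$ satisfy (C1). The following statements are equivalent.*

- *(a) Condition (E) holds.*
- *(b) $D_h\to0$ for every $x_0$ and every $\Phi$ satisfying (C2).*
- *(c) $\|p_h^\dagger-p^\dagger\|\to0$ for every $x_0$ and all $\Phi,S$ satisfying (C2) and (C3).*
- *(d) For $x_0=0$, $S=I$ and every linear $\Phi$, one has $\liminf_{h\to0}\|p_h^\dagger-p^\dagger\|=0$.*

*Proof* Lemma 3.3 gives (a)⇒(b), Lemma 3.4 gives (b)⇒(c), and (c)⇒(d) is trivial. Suppose now that (E) fails. Choose $i$ and $\ell\perp K_i$ such that $\ell\cdot b_i^h\not\equiv0$ for some $h=T/N$. We disprove (d) in three claims.

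For real $h\ge0$ and $(k+1)h\le T$, define
$$s_0=\ell,\qquad s_{k+1}=s_k+hQ(T-(k+1)h)^{\mathsf T}s_k,\qquad F_k(h)=s_k\cdot w_i(T-(k+1)h).$$
For $h=T/N$, the value of $\ell\cdot b_i^h$ on $[t_j,t_{j+1})$ is $F_{N-1-j}(h)$.

**Claim 1** There are analytic functions $\rho_1,\rho_2,\dots$ on $[0,T]$ such that, for each $d\ge1$,
$$F_k(h)=\sum_{l=1}^dh^l\rho_l(T-(k+1)h)+O(h^{d+1}),\tag{3.2}$$
uniformly for $(k+1)h\le T$.

This is the classical expansion of the global error [16, Section II.8]. Insert $\sum_{l=0}^dh^lf_l(\tau)$, with $\tau=kh$, into the recursion and match the powers $h,\dots,h^{d+1}$. This gives equations
$$f_l'(\tau)=Q(T-\tau)^{\mathsf T}f_l(\tau)+r_l(\tau),$$
where $r_0=0$ and $r_l$ is a linear combination, with analytic coefficients, of $f_0,\dots,f_{l-1}$ and their derivatives. Take $f_0(0)=\ell$ and $f_l(0)=0$ for $l\ge1$. All the $f_l$ are then analytic on $[0,T]$.

The local defect is $O(h^{d+2})$, so the discrete Gronwall inequality gives $s_k=\sum_{l\le d}h^lf_l(kh)+O(h^{d+1})$. Put $t=T-(k+1)h$ and expand $f_l(T-t-h)$ in powers of $h$. This proves (3.2), because the term of order zero is $\ell\cdot b_i(t)=0$.

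**Claim 2** Some $\rho_l$ is not identically zero.

Otherwise, for each fixed $k$, the function $F_k$ vanishes to infinite order at $h=0$. It is analytic on $[0,T/(k+1)]$, so it vanishes there identically. This contradicts the choice of $\ell$.

**Claim 3** Statement (d) fails for $\Phi(x)=\ell\cdot x$.

Let $l$ be the first index with $\rho_l\not\equiv0$. By (3.2), $h^{-l}\,\ell\cdot b_i^h\to\rho_l$ uniformly. The $i$th component of any element of $\Omega_h$ equals $-\operatorname{sign}(\ell\cdot b_i^h)$ wherever $\ell\cdot b_i^h\ne0$. Hence the $i$th component of $p_h^\dagger$ converges to $-\operatorname{sign}\rho_l$ a.e. and in $L^2$.

On the other hand, $g$ does not depend on $p_i$, so the minimum-norm solution has $p_i^\dagger=0$. Therefore $\liminf\|p_h^\dagger-p^\dagger\|\ge\sqrt T$. ∎

**Corollary 3.1** *If $Q,W$ are constant and (C2), (C3) hold, then $D_h\to0$ and $\|p_h^\dagger-p^\dagger\|\to0$.*

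*Proof* Here $K_i=\operatorname{span}\{w_i,Qw_i,Q^2w_i,\dots\}$, and this space contains every $(I+hQ)^kw_i$. ∎

**Remark 3.1** The proof of (a)⇒(b)⇒(c) uses only (2.1), condition (E), and the fact that the kernels $b_i^h$ are piecewise constant. If the state equation is integrated exactly for controls in $V_h$, the kernels are the cell averages of $b_i$, and these lie in $K_i$. That discretization therefore preserves the selection under (C1)–(C3) alone.

### 3.2 Sharp orders of convergence

Define
$$\Gamma(n,m)=\max\{k_1\cdots k_r:\ 1\le r\le m,\ k_j\in\{1,2,\dots\},\ k_1+\dots+k_r\le n\}.$$
Thus $\Gamma(n,1)=n$. For $n\ge2$ and $m\ge n/3$, it equals $3^{n/3}$, $4\cdot3^{(n-4)/3}$ or $2\cdot3^{(n-2)/3}$, according as $n\equiv0$, $1$ or $2\pmod 3$.

**Theorem 3.2** *Let $Q,W$ be constant, let $\Phi$ be a convex polynomial of degree at most two, and assume (C3). Put $\nu=\Gamma(n,m)$. If $\Phi$ is strictly convex, one may instead put $\nu=2^{\lfloor n/2\rfloor}$. For all small $h$:*

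1. *$D_h\le Ch^{1/\nu}$.*
2. *If $Sp^\dagger\in L^\infty$, then $\|p_h^\dagger-p^\dagger\|^2\le C\big(h^{1/\nu}+\|p^\dagger-\Pi_hp^\dagger\|_1\big)$.*
3. *If $S=I$, then $\|p_h^\dagger-p^\dagger\|\le Ch^{1/(2\nu)}$.*

*Proof* Put $\ell=\nabla\Phi(\bar x)$. Apply Lemma 3.1, with $\ell_1=\ell$ if $\ell\not\perp K_{J_0}$. Let $d_j=\dim K_{J_{j-1}}-\dim K_{J_j}$, so that $\sum_jd_j\le n$. We divide the proof into four claims.

**Claim 1** $k_j\le d_j$.

The spaces $K_{J_{j-1}}$ and $K_{J_j}$ are $Q$-invariant. Let $\pi$ be the characteristic polynomial of the map induced by $Q$ on their quotient. It has degree $d_j$, and $\pi(Q)K_{J_{j-1}}\subset K_{J_j}\perp\ell_j$. For $i\in I_j$, the function $\sigma_i(t)=\ell_j\cdot e^{Q(T-t)}w_i$ is therefore a nonzero solution of $\pi(-d/dt)\sigma=0$. Its zeros have order less than $d_j$.

**Claim 2** Put $\hat k_j=k_j-1$ if $\Phi$ is strictly convex and $k_j\ge3$ is odd, and $\hat k_j=k_j$ otherwise. Then
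$$e_j(p)\le CR_j(p)^{1/\hat k_j}\qquad(p\in V).\tag{3.3}$$

By Lemma 3.2, only the first case needs proof. In that case $P=I$ and $k=k_j-1$ is even. Around the zeros of $\sigma_i$ of order $k$, choose a small relatively open set $U_i$ on which $|\sigma_i^{(k)}|\ge c$ and $\sigma_i^{(k)}\sigma_i\ge0$. This is possible because $k$ is even.

Split $e_j=e'+e''$, where $e'$ collects the integrals over the sets $U_i$. Outside $U_i$ all zeros have order less than $k$. Hence Lemma 2.2 and (3.1) give $e''\le CR_j^{1/k}$.

Now repeat the identity in the proof of Lemma 3.2 with $(Q^{\mathsf T})^k\ell_j$ in place of $\ell_j$. This is allowed because $P=I$. The new vector is orthogonal to $K_{J_j}$, and its product with $b_i$ is $\sigma_i^{(k)}$ for $i\in I_j$. On $U_i$ we have $\sigma_i^{(k)}(p_i-p_i^*)\ge c|p_i-p_i^*|$. Thus $e'\le C(R_j+e'')$. Since $R_j$ is bounded, (3.3) follows.

**Claim 3** $\omega_h\le Ch^{1/(\hat k_1\cdots\hat k_r)}$, where the empty product is $1$.

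Let $A$ be the Hessian of $\Phi$. Take $p\in\Omega^h$ and $q\in\Omega$, and put $\xi=L^h(p-q)$. Optimality gives $\nabla\Phi(X_h(p))\cdot\xi\le0$, while
$$\nabla\Phi(X_h(p))=\ell+A\xi+A(X_h(q)-X(q)).$$
By (2.1) and Young's inequality,
$$\ell\cdot\xi+\tfrac12|A^{1/2}\xi|^2\le Ch^2.\tag{3.4}$$
Since $\ker A\cap\ell^\perp\subset Z$, we also have
$$|\bar x_h-\bar x|\le|P\xi|+Ch\le C\big(|A^{1/2}\xi|+|\ell\cdot\xi|+h\big).\tag{3.5}$$

If $\ell\perp K_{J_0}$, then $\ell\cdot\xi=0$ by (E). Hence $|\bar x_h-\bar x|\le Ch$, and the claim follows from (3.3) by induction on $j$.

Otherwise $\ell_1=\ell$, and by (E) only the inputs in $I_1$ contribute to $\ell\cdot\xi$. Writing $e_1=e_1(p)$, we obtain from (2.1) and (3.1)
$$ce_1^{k_1}-Che_1\le\ell\cdot\xi,\qquad|\ell\cdot\xi|\le Ce_1 .$$
Thus (3.4) yields
$$ce_1^{k_1}+\tfrac12|A^{1/2}\xi|^2\le Ch(h+e_1).$$
If $e_1>h$, this implies $e_1^{k_1-1}\le Ch$, which is impossible for $k_1=1$ and small $h$. So in all cases
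$$e_1\le Ch^{1/\max\{k_1-1,1\}}\le Ch^{1/\hat k_1}.$$
Also $|A^{1/2}\xi|\le C(h+e_1)$, and (3.5) gives $|\bar x_h-\bar x|\le Ch^{1/\hat k_1}$. Applying (3.3) for $j=2,\dots,r$ proves the claim.

**Claim 4** Statements 1–3 hold.

Claim 1 and $r\le m$ give $\prod_j\hat k_j\le\Gamma(n,m)$. If $\Phi$ is strictly convex, each $\hat k_j$ is $1$ or an even number at most $d_j$. Then $\hat k_j\le2^{\lfloor d_j/2\rfloor}$, and $\prod_j\hat k_j\le2^{\lfloor n/2\rfloor}$. Lemmas 3.3 and 3.4 now give statements 1 and 2.

For statement 3, it suffices to show that $p^\dagger$ has bounded variation, since then $\|p^\dagger-\Pi_hp^\dagger\|_1\le Ch$. Its components outside $J$ are step functions. For the others, use the final $Y$ and $\hat y$ in the proof of Lemma 3.1. The function
$$y\mapsto\min\{\tfrac12\|q\|^2:\ q\in V,\ q_i=0\ (i\notin J),\ PLq=y\}$$
is finite and convex on $Y$. It therefore has a subgradient $\mu\in PK_J$ at the relative interior point $\hat y$. For $i\in J$, the component $p_i^\dagger$ then minimizes $\int(\frac12v^2-(\mu\cdot b_i)v)$ over $|v|\le1$. So it is the pointwise projection of $\mu\cdot b_i$ onto $[-1,1]$, which is Lipschitz. ∎

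To prove sharpness, we use chains in which each group of inputs amplifies the error of the preceding group. Given integers $k_1,\dots,k_r\ge2$, put $\delta_0=h$ and $\delta_j=\delta_{j-1}^{1/k_j}$. Note that $\delta_{j-1}=o(\delta_j)$.

**Lemma 3.5** *Let $p^*\in V$ and $\tau\in[0,T]$ be fixed, let $p_h\in V$, and divide the inputs into $r$ groups. Let $\mu_j(t)$ be the sum of $|p_{h,i}(t)-p_i^*(t)|$ over the $j$th group, and put $\mu_0=0$. Suppose that, for small $h$,*
$$\|p_h\|^2\le\|p^*\|^2-c\delta_r,\qquad\int|t-\tau|^{k_j-1}\mu_j\le C\Big(h+\int\mu_{j-1}\Big)\quad(1\le j\le r).\tag{3.6}$$
*Then $\|p_h-p^*\|\ge c'\delta_r^{1/2}$ for some $c'>0$ and all small $h$.*

*Proof* Lemma 2.2 and induction give $\int|t-\tau|^{k_j-1}\mu_j\le C\delta_{j-1}$ and $\int\mu_j\le C\delta_j$. Since $\|p^*\|^2-\|p_h\|^2\le2\sum_j\int\mu_j$, we obtain $\int\mu_r\ge c_1\delta_r$ for small $h$.

The integral of $\mu_r$ over $|t-\tau|>\Lambda\delta_r$ is at most $C\Lambda^{1-k_r}\delta_r$. For a large fixed $\Lambda$, a mass of at least $c_1\delta_r/2$ therefore lies in an interval of length $2\Lambda\delta_r$. The Cauchy–Schwarz inequality completes the proof. ∎

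**Theorem 3.3** *Let $n\ge2$ and $S=I$.*

1. *For every $m\ge1$, there is a problem with constant coefficients and convex quadratic $\Phi$ for which $\|p_h^\dagger-p^\dagger\|\ge ch^{1/(2\Gamma(n,m))}$ for all small $h$.*
2. *For every $m\ge n$, there is a problem with constant coefficients and $\Phi(x)=\frac12|x-x^*|^2$ for which $\|p_h^\dagger-p^\dagger\|\ge ch^{2^{-\lfloor n/2\rfloor-1}}$ for all small $h$.*

*Proof* We may use fewer states and inputs. Extra states can be kept at zero, and extra inputs can be given zero columns of $W$; their minimum-norm values are then zero in both problems.

*Part 1.* Choose $k_1,\dots,k_r\ge2$ attaining $\Gamma(n,m)$, and let $T=1$. Take $r$ uncoupled blocks, the $j$th being the integrator chain
$$\dot x_1=x_2,\quad\dots,\quad\dot x_{k_j}=p_j .$$
The nonzero entries of $b_j(t)$ are $(1-t)^l/l!$ for $0\le l<k_j$. So there are vectors $A_j,B_j$, supported on block $j$, with $A_j\cdot b_j(t)=t^{k_j-1}$ and $B_j\cdot b_j(t)=1$. The vector $B_j$ picks out the last coordinate of the block.

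Let $p^*\equiv(1,\dots,1)$, $x^*=X(p^*)$ and $B_0=0$, and define
$$\Phi(x)=\sum_{j=1}^r\big((A_j-B_{j-1})\cdot(x-x^*)\big)^2 .$$
Write $\mu_j=1-p_j\ge0$ and $\mu_0=0$. Then $g(p)=0$ means $\int t^{k_j-1}\mu_j=\int\mu_{j-1}$ for all $j$. Hence $\Omega=\{p^*\}$. Similarly, $g_h(p)=0$ means
$$\int_0^1(A_j\cdot b_j^h)\,\mu_j=\int_0^1\mu_{j-1}+\beta_j(h)\qquad(1\le j\le r),\tag{3.7}$$
where $\beta_j(h)=(A_j-B_{j-1})\cdot(X_h(p^*)-x^*)=O(h)$.

We choose $x_0$ so that $\beta_1(h)=\beta h+O(h^2)$ with $\beta>0$. If $k_1=2$, take $x_0=0$; then $\beta_1(h)=h/2$. Now let $k_1\ge3$. The entries of $L^hp^*$ are $h^l\binom Nl$, which are polynomials in $h$, and
$$(I+hQ)^N=e^Q-\tfrac h2Q^2e^Q+O(h^2).$$
Thus $\beta$ is a constant minus $\frac12A_1\cdot Q^2e^Qx_0$. This last functional of $x_0$ is nonzero, because $A_1\cdot Q^2b_1(t)=(t^{k_1-1})''\not\equiv0$. So $\beta>0$ for a suitable $x_0$.

We solve (3.7) successively, taking $\mu_j$ to be the indicator function of $[0,s_j]$. Inductively, the right side lies between two positive multiples of $\delta_{j-1}$. For fixed $\lambda>0$ and $s_j=\lambda\delta_j$, the left side equals $\delta_{j-1}(\lambda^{k_j}/k_j+o(1))$. The intermediate value theorem gives a solution with $c\delta_j\le s_j\le C\delta_j$.

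The resulting control has $g_h=0$, so its image under $\Pi_h$ lies in $\Omega_h$. It follows that $\|p_h^\dagger\|^2\le\|p^*\|^2-s_r$ and that $p_h^\dagger$ satisfies (3.7). By (2.1), this gives (3.6) with $\tau=0$. Lemma 3.5 proves part 1.

*Part 2.* Let $r=\lfloor n/2\rfloor$, $k_j=2$, $T=3$ and $x_0=0$. Consider
$$\dot y_j=z_j+u_{j-1},\qquad\dot z_j=u_j+v_j\qquad(1\le j\le r),$$
where $(u_j,v_j)$ is the $j$th group of inputs and $u_0=0$. Let every component of $p^*$ be $\operatorname{sign}(1-t)$, and put $x^*=X(p^*)$. We have
$$y_j(3)-2z_j(3)=\int(1-t)(u_j+v_j)+\int u_{j-1}.$$
Subtracting the same identity for $p^*$ gives, for every $p\in V$ and with $\mu_j$ as in Lemma 3.5,
$$\int|1-t|\,\mu_j\le\int\mu_{j-1}+3|X(p)-x^*|.\tag{3.8}$$
In particular, $\Omega=\{p^*\}$.

For $j<r$, take
$$u_j=\operatorname{sign}(1+s_j-t),\qquad v_j=\operatorname{sign}(1-s_j-t).$$
Let $u_r=v_r$ vanish on $[1-s_r,1+s_r]$ and equal $\operatorname{sign}(1-t)$ elsewhere. Then $\int(u_j+v_j)=-2$ for all $j$, so the Euler terminal value of each $z_j$ equals its target.

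In the formula for $y_j(3)$, the scheme replaces the kernel $3-t$ by $3-t_{l+1}$ on $[t_l,t_{l+1})$. Our controls have at most two jumps each, so this adds $-\frac h2\int(u_j+v_j)+O(h^2)=h+O(h^2)$. With $s_0=0$, the Euler terminal value of $y_j$ therefore exceeds its target by
$$-2s_j^2+2s_{j-1}+h+O(h^2),$$
uniformly in the parameters. By continuity, we can make these quantities vanish successively, with $c\delta_j\le s_j\le C\delta_j$.

Hence $X_h(p_h^\dagger)=x^*$ and $\|p_h^\dagger\|^2\le\|p^*\|^2-4s_r$. Together with (2.1) and (3.8), this gives (3.6) with $\tau=1$. Lemma 3.5 proves part 2. ∎

**Remark 3.2** We compare these results with earlier estimates.

1. The estimates in [3, 4] are governed by the zeros of the switching function of the maximum principle. In the examples of Theorem 3.3 that function vanishes identically, although the optimal control is unique and bang-bang. The multiplicities of successive auxiliary switching functions multiply, which explains the exponential dependence on $n$.
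2. The first-order estimate for the controls quoted in [1, Section 5] does not hold for the whole class considered there. For $r=1$ in part 2, the two minimum-norm inputs coincide by symmetry. After a scaling and a shift, the example is the rocket car of [1, Example 5] with $T=3$ and $x_0=(-7/2,1)$. Its error has exact order $h^{1/4}$.

## 4 Examples

In each example below, every choice of $p_h\in\Omega_h$ has the same limit. The upper-level mapping therefore has no influence in the limit.

**Example 1** Let $T=1$, $x_0=0$ and
$$\dot x_1=x_2+tp,\qquad\dot x_2=p,\qquad\Phi(x)=x_1-x_2 .$$
Here $b=(1,1)$ and $b^h=(1-h,1)$, so (E) fails. We have $g\equiv0$ and $g_h(p)=-h\int p$. Thus $\Omega=V$, whereas $\Omega_h=\{1\}$ for every $h$.

**Example 2** Strong convexity of $\Phi$ does not prevent this behavior. Let $T=1$, $x_0=0$ and
$$\dot x_1=x_2+\tfrac12t^2p,\qquad\dot x_2=x_3+tp,\qquad\dot x_3=p,\qquad\Phi(x)=\tfrac12|x-(2,-1,0)|^2 .$$
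Then $b=(\frac12,1,1)$ and $b^h(t)=b-h(\frac{3-t}2,1,0)+O(h^2)$. Hence $\Omega=\{p\in V:\int p=0\}$, whose element of minimum norm is $0$. Uniformly on $V$,
$$g_h(p)=\tfrac52+\tfrac12|L^hp|^2+h\int_0^1(2-t)p\,dt+O(h^2).$$
Compare $p_h\in\Omega_h$ with $\hat p=\operatorname{sign}(t-\frac12)$, for which $L^h\hat p=O(h)$. Every weak cluster point $p$ of $p_h$ satisfies $\int p=0$ and $\int(2-t)p\le\int(2-t)\hat p$. This forces $p=\hat p$. Since $\|p_h\|\le\|\hat p\|$, we conclude that $p_h\to\hat p$ strongly.

**Example 3** In Corollary 3.1, convexity near the attainable set cannot replace (C2). Let $T=\frac14$, $x_0=(1,\frac14)$ and
$$\dot x_1=x_1,\qquad\dot x_2=p,\qquad\Phi(x)=(x_1-e^{1/4})^2(1+x_2^2).$$
This polynomial is convex on the strip $x_2^2\le\frac13$, whose interior contains all exact and discrete terminal states. Again $\Omega=V$. But $(1+h)^N\ne e^{1/4}$, so $\Omega_h=\{-1\}$.

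## 5 Application to the inertial projection algorithms

Suppose that $\nabla\Phi$ is Lipschitz. Then $M_h=\nabla g_h$ is monotone on $\mathcal H_h$ and Lipschitz uniformly in $h$. Applied to (BVIP$_h$), Algorithms 3.1 and 3.2 of [1] have the form
$$u_k=p_k+\tau_k(p_k-p_{k-1}),\qquad y_k=P_{V_h}(u_k-\vartheta_kM_hu_k),\qquad p_{k+1}=z_k-\varphi_k\gamma\,\Pi_hSz_k .$$
Here $z_k$ is a subgradient extragradient step or a projection and contraction step, respectively. When $u_k=y_k$, we set $z_k=u_k$ and continue.

Fix admissible parameters independently of $h$, and put $d_k=\|u_k-y_k\|+\|u_k-z_k\|$. We use only the following facts from [1]. The sequences $\varepsilon_k,\varphi_k$ and the constants $\underline\vartheta,\kappa,\beta$ do not depend on $h$.

- $\|u_k-p_k\|\le\varepsilon_k=o(\varphi_k)$, where $\varphi_k\in(0,1)$, $\varphi_k\to0$ and $\sum\varphi_k=\infty$.
- $\vartheta_k\ge\underline\vartheta>0$ [1, Lemma 3.4].
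- $\|z_k-q\|^2\le\|u_k-q\|^2-\kappa d_k^2$ for $q\in\Omega_h$, with $\kappa>0$ [1, Lemma 3.6 with (3.21), and Lemma 3.8].
- $I-\varphi_k\gamma\Pi_hS$ is $(1-\beta\varphi_k)$-Lipschitz on $\mathcal H_h$, with $\beta\in(0,1]$ [1, Lemma 2.2].

**Theorem 5.1** *Assume (C1)–(C3) and (E), and let $\nabla\Phi$ be Lipschitz. Suppose that the starting points are bounded uniformly in $h$. For every $\varepsilon>0$, there are $k_\varepsilon$ and $h_\varepsilon>0$ such that the iterates of either algorithm satisfy*
$$\|p_k-p^\dagger\|\le\varepsilon\qquad\text{for all }k\ge k_\varepsilon\text{ and all }h\le h_\varepsilon .$$

*Proof* Put $a_k=\|p_k-p_h^\dagger\|^2$. The listed facts give
$$\sqrt{a_{k+1}}\le(1-\beta\varphi_k)\sqrt{a_k}+C\varphi_k .$$
Hence all the sequences are bounded uniformly in $k$ and $h$. Use $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and $\|p_{k+1}-y_k\|\le d_k+C\varphi_k$. For large $k$, independently of $h$, we obtain
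$$a_{k+1}\le(1-\beta\varphi_k)a_k-\tfrac\kappa2d_k^2+2\gamma\varphi_k\langle Sp_h^\dagger,p_h^\dagger-y_k\rangle+C(\varepsilon_k+\varphi_kd_k+\varphi_k^2).\tag{5.1}$$
For $q\in V_h$, convexity and the projection inequality yield
$$g_h(y_k)-g_h(q)\le\langle M_hy_k-M_hu_k+\vartheta_k^{-1}(u_k-y_k),\,y_k-q\rangle\le Cd_k .$$
Thus $g(y_k)-\min_Vg\le C(d_k+h)$.

Fix $\eta>0$. There are $\lambda\in(0,\eta]$ and $h_0>0$ such that
$$\langle Sp_h^\dagger,p_h^\dagger-y_k\rangle\le\eta\qquad\text{whenever }h\le h_0\text{ and }d_k\le\lambda .$$
Otherwise this inequality would fail along a sequence with $h\to0$ and $d_k\to0$. A subsequence of the corresponding $y_k$ would converge weakly to some $q\in\Omega$. Since $p_h^\dagger\to p^\dagger$ by Theorem 3.1, we would get $\langle Sp^\dagger,p^\dagger-q\rangle\ge\eta$, contrary to (BVIP).

If $d_k>\lambda$ and $k$ is large, the term $-\kappa d_k^2/2$ dominates the last two terms in (5.1). In both cases, therefore,
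$$a_{k+1}\le(1-\beta\varphi_k)a_k+C\eta\varphi_k\qquad(k\ge k_0,\ h\le h_0),$$
where $k_0$ is independent of $h$ and $C$ is independent of $\eta$. It follows that
$$a_k\le C\eta/\beta+C\prod_{l=k_0}^{k-1}(1-\beta\varphi_l).$$
The product tends to zero, $\eta$ is arbitrary, and $p_h^\dagger\to p^\dagger$. This proves the theorem. ∎

If (E) fails, Theorem 3.1 supplies a linear cost for which the conclusion is false with $S=I$.

## 6 Conclusions

For linear systems with analytic coefficients and controls in a cube, condition (E) decides whether Euler discretization preserves bilevel selection for all convex analytic terminal costs. It always holds for constant coefficients. In that case, for convex quadratic costs and $n\ge2$, the worst-case $L^2$ order for the minimum-norm control is exactly $1/(2\Gamma(n,m))$. For strictly convex quadratic costs and $m\ge n\ge2$, it is exactly $2^{-\lfloor n/2\rfloor-1}$. We have not determined the sharp order for strictly convex costs with few inputs.
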